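# Communication Complexity of Distributed Allocation of Several Resources, With and Without Primal Feasibility

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper studies how many bits a supplier must broadcast to allocate $d$ resources among $N$ users with strongly concave utilities. The users respond to a common price, the supplier measures their total consumption exactly, and all schemes are deterministic. For one resource, Magnússon, Enyioha, Li, Fischione and Tarokh proved that relative accuracy $\bar\epsilon$ costs about $\log_2(1/\bar\epsilon)$ bits. We prove that for $d\ge2$ and $\bar\epsilon\le(5d)^{-16}$ the cost is $\Theta(d^2\log(1/\bar\epsilon))$, with absolute constants, although $O(d\log(1/\bar\epsilon))$ bits suffice to write down a good price. We also find the optimal rate of primal feasible schemes, which never exceed capacity. For one resource, we determine the best allocation error after $b$ bits within a factor $1+7/\sqrt b$, for every $N$. It is of order $1/b$ for fixed $N$, which closes a gap left by those authors. For any fixed $d\ge2$ and $N\ge2$, the optimal order is $1/\sqrt b$.**

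## I. INTRODUCTION

Prices are a standard means of sharing capacity in power and communication networks [2]. A supplier announces a price, observes the resulting load, and corrects the price. The load can often be measured directly, whereas each announcement has to cross a channel of low rate. The natural cost of such a procedure is therefore the number of bits broadcast.

Magnússon, Enyioha, Li, Fischione and Tarokh [1] formalized this cost for a single resource. Their main theorem shows that bisection is optimal, so that each bit halves the worst-case error. Continuing [3], they also considered schemes whose iterates are all feasible. They showed that such schemes can achieve allocation error $O(1/\sqrt b)$ after $b$ bits, but not $O(1/b^a)$ for any $a>1$. The correct rate, and the complexity of more general problems, were left open.

The bit complexity of convex optimization has been studied since [4], mostly for objectives that are split among machines [5]–[7]. For a bounded number of machines, [7, Theorem 1.13] gives a cutting-plane protocol with $O(d^2\log d\,\log(d/\epsilon))$ bits. Lower bounds for split objectives do not apply to a supplier who receives the exact total gradient for free. For example, such a supplier learns a quadratic dual function from $d+1$ prices. Lower bounds on broadcasts are proved in [8] for methods built from prescribed compressors. Feasible pricing of several resources is studied in [9], [10], with regret as the criterion and without a bit budget.

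Several earlier ideas enter our proofs. The hard problems combine a Nemirovski function [11] with a barrier around a hidden subspace, as in the memory lower bound of [12]. Choosing the Nemirovski vectors adaptively, away from the directions that the algorithm has found, follows [13], [14]. The smoothing is local, as in [15]. Our general scheme modifies the method of inscribed ellipsoids [16]. A potential that also pays for rank-one corrections of a reference matrix is used in [17] to bound arithmetic work. Our feasible schemes build on the move-or-refine rule of [1] and the diminishing safety margins of [9], [10].

### A. Contributions of This Work

We extend the main theorem of [1] to any number of resources, with bounds that match up to an absolute constant at high accuracy. We also determine the optimal rates under primal feasibility. The table gives the number of bits that deterministic schemes need for relative allocation error $\bar\epsilon$, defined in Section II-C.

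| | All schemes | Primal feasible schemes, as $\bar\epsilon\to0$ |
|---|---|---|
| $d=1$ | $\log_2(1/\bar\epsilon)+O(1)$, from [1] | $(1+o(1))\sqrt N/\bar\epsilon$ for fixed $N$ (Theorem 2) |
| $d\ge2$ | $\Theta(d^2\log(1/\bar\epsilon))$ for $\bar\epsilon\le(5d)^{-16}$ (Theorem 1) | $\Theta(1/\bar\epsilon^2)$ for fixed $d$ and $N\ge2$ (Theorem 3) |

With one resource, finding a good price costs no more than stating it. With $d$ resources it costs a factor of order $d$ more. For $d\ge2$ we do not determine the leading constants, or the dependence of the feasible complexity on $d$.

### B. Notation and Definitions

The Euclidean and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. Projection onto a closed convex set $\mathcal X$ is $\Pi_{\mathcal X}$, and $\mathbf 1$ is the all-ones vector. Inequalities and minima of vectors are taken coordinatewise, and $\log$ is the natural logarithm. For $Q\succ0$ we put $\|z\|_Q=(z^\top Q^{-1}z)^{1/2}$ and $E(c,Q)=\{z:\|z-c\|_Q\le1\}$. A function $U$ is $\mu$-concave if $U+\frac\mu2\|\cdot\|^2$ is concave.

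## II. PROBLEM FORMULATION AND RELATED BACKGROUND

### A. Resource Allocation and Dual Decomposition

User $i$ consumes a bundle $x_i\in\mathbb R^d$, and $C\in\mathbb R^d$ is the vector of capacities. The problem is

$$\text{maximize }\sum_{i=1}^N U_i(x_i)\quad\text{subject to }\sum_{i=1}^N x_i\le C,\quad m_i\le x_i\le M_i. \tag{1}$$

**Definition 1.** *The class $\mathcal R^d_{\mu,N,P}$ consists of the problems (1) in which $\sum_i m_i\le C\le\sum_iM_i$, each $U_i$ is differentiable and $\mu$-concave, and $\nabla U_i\le P\mathbf 1$ on the box $[m_i,M_i]$.*

For $d=1$ this is the class of [1]. Write $x^\star$ for the solution, $L=N/\mu$, and $\mathcal P=[0,P]^d$. The response to a price $p$ and the dual function are

$$x_i(p)=\operatorname*{argmax}_{m_i\le x\le M_i}\{U_i(x)-p^\top x\},\qquad D(p)=p^\top C+\sum_i\big(U_i(x_i(p))-p^\top x_i(p)\big).$$

By Lemma 6 in Appendix A, the gradient $\nabla D(p)=C-\sum_ix_i(p)$ is $L$-Lipschitz, and $D$ attains its minimum $D^\star$ over $p\ge0$ at some $p^\star\in\mathcal P$. Moreover,

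$$\tfrac\mu2\|x(p)-x^\star\|^2\le D(p)-D^\star\qquad(p\ge0). \tag{2}$$

Replacing $U_i(x)$ by $(s^2/\mu)U_i(\mu x/s)$, and multiplying boxes and capacities by $s/\mu$, maps $\mathcal R^d_{1,N,P}$ onto $\mathcal R^d_{\mu,N,sP}$. We may therefore normalize $\mu$ and $P$ in proofs.

### B. Communication Model and Algorithms

**Definition 2.** *A quantization scheme consists of a deterministic encoder and decoder, which may depend on $d,\mu,N,P$. At iteration $t=0,1,\dots$, the decoder maps the $t$ bits already sent to a price $p(t)\in\mathcal P$, and the users consume $x(p(t))$. The encoder then maps $\nabla D(p(0)),\dots,\nabla D(p(t))$ to the next bit. The set of all schemes is $\mathcal Q$.*

Longer self-delimiting messages are sent by holding the price fixed for several iterations. The decoder may use all earlier bits, as the feasible scheme in [1, Lemma 4] does. Allowing alphabets whose size is not a power of two, as in [1], changes bit counts by at most a factor of two. Computation is not charged.

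### C. Communication Complexity

We use three errors: $\|x(p)-x^\star\|$ (Prim), $D(p)-D^\star$ (Obj), and the distance from $p$ to the dual optimizers (Dual).

**Definition 3.** *Fix an error and a set $\bar{\mathcal Q}\subseteq\mathcal Q$. The $b$-complexity $\mathcal B(\bar{\mathcal Q},b)$ is the infimum, over schemes in $\bar{\mathcal Q}$, of the worst-case error of $p(b)$ on $\mathcal R^d_{\mu,N,P}$. The $\epsilon$-complexity $\mathcal E(\bar{\mathcal Q},\epsilon)$ is the least $b$ for which some scheme in $\bar{\mathcal Q}$ has worst-case error at most $\epsilon$ at $p(b)$.*

In [1], bits are counted up to the first accurate iterate. The lower bounds in Theorems 1–3 hold under that convention too, because their hard problems defeat all of $p(0),\dots,p(b)$. Throughout,

$$A=P\sqrt N/\mu,\qquad \bar\epsilon=\epsilon/A.$$

In this notation, [1, Theorem 1] gives $\mathcal B^{\rm Prim}(\mathcal Q,b)=A/2^{b+1}$ for $d=1$.

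## III. COMMUNICATION COMPLEXITY OF ALLOCATING SEVERAL RESOURCES

We state the result in Section III-A, and prove its two halves in Sections III-B and III-C.

### A. General Communication Complexity

**Theorem 1.** *There is an absolute constant $\kappa_1$ such that, for all $d\ge2$, $N\ge1$ and $0<\bar\epsilon\le1$,*

$$\frac{d^2}{32}\log_2\frac1{(5d)^8\bar\epsilon}\le\mathcal E^{\rm Prim}(\mathcal Q,\epsilon)\le\mathcal E^{\rm Obj}\Big(\mathcal Q,\frac{\mu\epsilon^2}2\Big)\le\kappa_1d^2\log_2\frac{2d}{\bar\epsilon}.$$

*In particular, both complexities are $\Theta(d^2\log(1/\bar\epsilon))$ when $\bar\epsilon\le(5d)^{-16}$. For $b\ge\kappa_1d^2\log_2(2d)$,*

$$(5d)^{-8}\,2^{-32b/d^2}\le\mathcal B^{\rm Prim}(\mathcal Q,b)/A\le 2d\,2^{-b/(\kappa_1d^2)}.$$

*Proof:* Combine Lemmas 1 and 2 with (2), and solve for $\bar\epsilon$ to obtain the last display. ∎

For one resource, the distance to the dual optimizers also decays geometrically [1]. That statement has no counterpart for several resources.

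**Proposition 1.** *If $d\ge2$, then $\mathcal B^{\rm Dual}(\mathcal Q,b)\ge P/4$ for every $b$.*

*Proof:* See the end of Section III-B. ∎

### B. General Lower Bounds

The hard problems come from the following construction, in which $\mu=1$ and $P=4$.

**Example 1.** *Let $\mathcal C=[-1,1]^d$ and $0<\delta<1$. Let $f:\mathbb R^d\to\mathbb R$ be strongly convex, with all subgradients at points of $\mathcal C$ of norm at most $\delta$. The problem $R_f$ has boxes $[0,2]^d$, capacity $N\mathbf 1$, and identical utilities*

$$U_i(x)=\min_{z\in\mathcal C}\{f(z)+z^\top(x-\mathbf 1)\}+2\cdot\mathbf 1^\top x-\tfrac12\|x-\mathbf 1\|^2.$$

For a price $p$, put $\hat p=\Pi_{\mathcal C}(p-2\cdot\mathbf 1)$, and let $B_p$ be the open ball of radius $2\delta$ about $\hat p$. Lemma 8 shows that $R_f\in\mathcal R^d_{1,N,4}$, that $x(p)$ depends only on the restriction of $f$ to $B_p$, and that

$$\|x(p)-x^\star\|\ge\frac{\sqrt N}{2\sqrt d}\Big(\inf_{B_p}f-\min_{\mathcal C}f\Big). \tag{3}$$

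**Lemma 1 (Lower Bound).** *Let $d\ge2$ and $0\le b<\frac{d^2}{32}\log_2\frac1{(5d)^8\bar\epsilon}$. For every scheme there is a problem in $\mathcal R^d_{\mu,N,P}$ on which $\|x(p(t))-x^\star\|>\epsilon$ for all $t\le b$.*

The proof forces a successful scheme to post $\Omega(d)$ independent prices near a hidden subspace. Its bits then describe a large part of that subspace, which is expensive.

*Proof:* Normalize $\mu=1$ and $P=4$, so that $\epsilon=4\bar\epsilon\sqrt N$. Let $n$ be an integer nearest to $(d+1)/4$, and let $k=2n-1$. Then $1\le n\le d/2$ and

$$n(d-k)\ge(d+1)^2/8-1/2\ge d^2/8.$$

Set

$$\gamma=\frac1{12n^{3/2}},\qquad\delta=12\sqrt{d\bar\epsilon},\qquad\vartheta=(5d)^4\sqrt{\bar\epsilon}.$$

The hypothesis says that $4^b\vartheta^{d^2/8}<1$. Substitution gives $7k^2\delta/\gamma\le\vartheta<1$, and in particular $2\delta\le\gamma$.

Write $z=(y,w)\in\mathbb R^k\times\mathbb R^{d-k}$, and fix a $(d-k)\times k$ matrix $Z$ with entries in $[-1/k,1/k]$. For orthonormal $v_1,\dots,v_r\in\mathbb R^k$, define

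$$\nu_r(y)=\max_{j\le r}\{v_j^\top y-4j\gamma\},\qquad h_r(z)=\max\{\|w-Zy\|_\infty-\delta,\ \delta\nu_r(y)\},$$

$$f_r(z)=\frac\delta4h_r(z)+\frac{\delta^2}{16d\sqrt n}\|z\|^2.$$

Both terms in the maximum defining $h_r$ are $2$-Lipschitz, so $f_r$ is admissible in Example 1.

**Step 1: An adversary.** The adversary starts with $r=1$, an arbitrary unit vector $v_1$, and no recorded points. At each time $t=0,\dots,b$, write $\hat p(t)=(y,w)$. Call the price *close* if $\|w-Zy\|_\infty\le7\sqrt k\,\delta$.

If the price is close and $y$ has distance greater than $\gamma$ from $\operatorname{span}(y_1,\dots,y_{r-1})$, the adversary records $(y_r,w_r)=(y,w)$. If this is the $n$th record, it gives up. After any earlier record, it chooses a unit vector $v_{r+1}$ orthogonal to $v_1,\dots,v_r,y_1,\dots,y_r$, which is possible because $2r<k$, and increases $r$ by one.

Unless it has given up, the adversary then reports the dual gradient of $R_{f_r}$ at $p(t)$, using the current $r$.

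**Step 2: If the adversary does not give up, the scheme fails.** Complete the list to orthonormal vectors $v_1,\dots,v_n$, choosing the new ones orthogonal to all recorded $y_j$. Consider a price $p$ answered with index $r$.

If $p$ is not close, then on $B_p$ we have

$$\|w-Zy\|_\infty-\delta>(7\sqrt k-5)\delta\ge2\sqrt k\,\delta\ge\delta\nu_n(y).$$

Hence $h_r=h_n>0$ there.

If $p$ is close, the first block of $\hat p$ lies within $\gamma$ of $\operatorname{span}(y_1,\dots,y_{r-1})$. Thus $|v_j^\top y|\le2\gamma$ on $B_p$ for every $j\ge r$. The $r$th term of $\nu_n$ is then at least as large as every later term, so on $B_p$

$$\nu_n=\nu_r\ge-(4n+2)\gamma\ge-\frac1{2\sqrt n}.$$

In both cases $f_r=f_n\ge-\delta^2/(8\sqrt n)$ on $B_p$. All the answers are therefore those of the single problem $R_{f_n}$.

Let $y^\circ=-n^{-1/2}\sum_jv_j$. The point $(y^\circ,Zy^\circ)$ lies in $\mathcal C$, and $h_n\le-\delta/\sqrt n$ there. Hence $\min_{\mathcal C}f_n\le-3\delta^2/(16\sqrt n)$. By (3), every iterate up to time $b$ has error at least

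$$\frac{\sqrt N\,\delta^2}{32\sqrt{nd}}\ge\frac{144}{32}\bar\epsilon\sqrt N>\epsilon.$$

**Step 3: For some $Z$ the adversary does not give up.** A list of $n$ records is determined by a string of $b$ bits, padded if necessary, and an $n$-element subset of $\{0,\dots,b\}$. Over all $Z$ there are at most $2^b\binom{b+1}n\le4^b$ such lists.

Fix one list, and draw the entries of $Z$ independently and uniformly. For this list to occur, each row $\zeta$ of $Z$ must place $\zeta^\top y_1,\dots,\zeta^\top y_n$ in prescribed intervals of length $14\sqrt k\,\delta$.

Use an orthonormal basis that extends the Gram–Schmidt basis of $y_1,\dots,y_n$. Given the preceding coordinates, each of the first $n$ coordinates of $\zeta$ is confined to an interval of length at most $14\sqrt k\,\delta/\gamma$. The other coordinates lie in intervals of length $2/\sqrt k$, because $\|\zeta\|\le1/\sqrt k$. Since $k+n\le3n$, the probability for one row is at most

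$$\frac{(14\sqrt k\,\delta/\gamma)^n(2/\sqrt k)^{k-n}}{(2/k)^k}\le(7k^2\delta/\gamma)^n\le\vartheta^n.$$

The rows are independent. The matrices for which the adversary gives up therefore lie in a set of probability at most $4^b\vartheta^{n(d-k)}<1$. ∎

*Proof of Proposition 1:* Normalize as above. A scheme can post only finitely many prices up to time $b$. Choose $a\in(-1,1)$ different from $\hat p_2$ for all of them, and let

$$f^\pm(z)=\tfrac\delta4\max\{|z_2-a|-\delta,\ \pm\delta z_1\}+\delta^3\|z\|^2.$$

For small $\delta$, both functions are admissible and they agree on all the balls $B_p$. The scheme thus posts the same $p(b)$ for both problems. Comparison with $(\mp1,a,0,\dots,0)$ shows that the minimizer of $f^\pm$ on $\mathcal C$ satisfies $\pm z_1\le-1+8\delta$. By Lemma 8, the two dual optimizers are unique and at least $2-16\delta$ apart. Letting $\delta\to0$ gives worst-case error at least $1=P/4$. ∎

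### C. General Upper Bounds

The supplier keeps a private polytope $K$ that contains $p^\star$. The users know only a point $y$ and a matrix $S\succ0$, which fixes the coordinates in which changes of $y$ are sent. We measure progress by

$$F_S(Q)=3\log\det Q+\log\det(Q+S)-\tfrac12\log\det S,\qquad\Phi(K,S)=\max_{E(c,Q)\subseteq K}F_S(Q).$$

This potential decreases both when $K$ is cut and when $S$ is corrected towards the maximizing $Q$.

Let $(c,Q)$ be the maximizer, and call $\Delta=\Phi(K,S)-F_S(Q')$ the *deficit* of an ellipsoid $E(c',Q')\subseteq K$. With $\omega=\sqrt\Delta+\Delta$, Lemma 9 gives

$$\|c'-c\|_Q\le2\omega,\qquad\text{and}\qquad(1-\omega)^2Q\preceq Q'\preceq(1+\omega)^2Q\ \text{ if }\omega<1. \tag{4}$$

**Lemma 2 (Upper Bound).** *For $d\ge1$ and $0<\bar\epsilon\le1$, some scheme reaches and then holds a price with $D(p)-D^\star\le\mu\epsilon^2/2$ within $\kappa_1d^2\log_2(2d/\bar\epsilon)$ bits.*

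*Proof:* Put $\delta=\bar\epsilon^2P/(18\sqrt d)$ and $\alpha=1/400$. Initially $y=\frac P2\mathbf 1$, $K=y+[-P,P]^d$ and $S=P^2I$. Every ellipsoid in this cube has $Q_{jj}\le P^2$. By Hadamard's inequality the maximizer is $(y,P^2I)$, so $\Phi=7d\log P+d\log2$.

The scheme works in rounds. Each round begins with

$$S/4\preceq Q\preceq4S,\qquad\|y-c\|_S\le1/8, \tag{5}$$

and the price $p=\Pi_{\mathcal P}y$ is held throughout it. Each message carries a constant-length flag that gives its type.

**Step 1: Cutting.** The supplier computes $p^+=\Pi_{\mathcal P}(p-\nabla D(p)/L)$ and $G=p-p^+$. If $\|y-p\|\ge\delta$, it takes $g=y-p$. Otherwise, if $\|G\|\ge4\delta$, it takes $g=G$. In the remaining case it goes to Step 5. Given $g$, it replaces $K$ by $K\cap\{z:g^\top(z-y)\le0\}$.

No point $z$ with $\|z-p^\star\|\le\delta$ is removed. In the first case, $g^\top(p^\star-p)\le0$ gives $g^\top(z-y)\le\delta\|g\|-\|g\|^2\le0$. In the second, Lemma 7 gives $G^\top(p^\star-p)\le-\frac12\|G\|^2$, so $G^\top(z-y)\le2\delta\|G\|-\frac12\|G\|^2\le0$. Since $\delta^2+s\ge2\delta\sqrt s$ for $s>0$, at all times

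$$\Phi\ge F_S(\delta^2I)\ge7d\log\delta+d\log2. \tag{6}$$

Before the cut, (5) gives $\|y-c\|_Q\le1/4$. An ellipsoid of deficit at most $\alpha$ has $\omega\le0.0525$, so by (4) it contains $y$ in its interior. No such ellipsoid survives the cut. Hence the cut lowers $\Phi$ by at least $\alpha$.

**Step 2: Correcting $S$.** The supplier recomputes $(c,Q)$ after every change of $K$ or $S$. It repeats this step as long as $S/4\preceq Q\preceq4S$ fails.

In that case $S^{1/2}(Q+S)^{-1}S^{1/2}$, whose spectrum lies in $(0,1)$, has an eigenvalue outside $[1/5,4/5]$. Fix in advance a $1/20$-net of the unit sphere with at most $41^d$ points. For some $u$ in the net, the vector $v=S^{1/2}u$ satisfies

$$v^\top(Q+S)^{-1}v\le0.3\qquad\text{or}\qquad v^\top(Q+S)^{-1}v\ge0.7.$$

Let $\eta=\alpha$ in the first case and $\eta=-\alpha$ in the second. The supplier sends $u$ and the sign in $O(d)$ bits, and everyone replaces $S$ by $S+\eta vv^\top$.

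For any $Q'$, put $\rho=v^\top(Q'+S)^{-1}v\in[0,1]$. The update changes $F_S(Q')$ by

$$\log(1+\eta\rho)-\tfrac12\log(1+\eta)\le\eta(\rho-\tfrac12)+\alpha^2/2,$$

and the change has absolute value at most $\alpha$. If the deficit was at most $\alpha$, then (4) gives $\rho\le0.4$ in the first case and $\rho\ge0.6$ in the second, so the change is at most $-\alpha/20$. If the deficit exceeded $\alpha$, the new value is at most $\Phi-\alpha/2+\alpha^2/2$. Each correction therefore lowers $\Phi$ by at least $\alpha/20$. By (6), the loop ends.

**Step 3: Moving $y$.** The supplier rounds $S^{-1/2}(c-y)$ to a nearest point $z$ of $\frac1{4\sqrt d}\mathbb Z^d$ and sends it. Everyone replaces $y$ by $y+S^{1/2}z$, which restores (5). An integer $j$ has a self-delimiting code of length $O(\log(2+|j|))$. By concavity of the logarithm, the message takes $O(d\log(2+\|c-y\|_S))$ bits, where $y$ is the old point.

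**Step 4: Counting bits.** Suppose that a round makes $\ell$ corrections and lowers $\Phi$ by $\Gamma$. Then $\Gamma\ge\alpha+\ell\alpha/20$. Let $K,S,y$ denote the values at its start, and $c',Q',S'$ the values at its end.

The ellipsoid $E(c',Q')$ lies in $K$. Its deficit for $(K,S)$ is at most $\Gamma+\ell\alpha\le21\Gamma$. By (4) and (5), $\|c'-y\|_S=O(1+\Gamma)$. Also $S'\succeq(1-\alpha)^\ell S$. It follows that

$$\log(2+\|c'-y\|_{S'})=O(1+\Gamma+\ell)=O(\Gamma).$$

The round thus costs $O(d\Gamma)$ bits. By (6), the decreases $\Gamma$ sum to at most $7d\log(P/\delta)$. Step 5 is reached after $O(d^2\log(P/\delta))$ bits.

**Step 5: The final price.** Here $\|G\|<4\delta$, so Lemma 7 gives $D(p^+)-D^\star\le4L\delta P\sqrt d$. Round $p^+$ to a point $\tilde p$ of the grid in $\mathcal P$ with mesh $P/\lceil P\sqrt d/\delta\rceil$. In each coordinate, choose the direction of rounding so that $\partial_jD(p)(\tilde p_j-p_j^+)\le0$.

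Then $\|\tilde p-p^+\|\le\delta$, and smoothness gives $D(\tilde p)-D(p^+)\le4L\delta^2+L\delta^2/2$. Hence

$$D(\tilde p)-D^\star\le9L\delta P\sqrt d=\mu\epsilon^2/2.$$

Sending $\tilde p$ takes $O(d\log(2d/\bar\epsilon))$ further bits. ∎

## IV. PRIMAL FEASIBLE QUANTIZATION SCHEMES

The scheme of Lemma 2 may post prices at which demand exceeds capacity. We now exclude such prices.

### A. Primal Feasible (PF) Schemes

**Definition 4.** *A scheme is PF if $\sum_ix_i(p(t))\le C$ for every $t$ and every problem in $\mathcal R^d_{\mu,N,P}$. The set of PF schemes is $\mathcal Q^{\rm PF}$.*

Equivalently, $\nabla D(p(t))\ge0$ at every iteration.

### B. Communication Complexity of PF Schemes

**Theorem 2 (One Resource).** *Let $d=1$, $N\ge1$ and $b\ge1$, and put*

$$e_b=\frac P\mu\max_{k\in\{1,\dots,N\}}\frac{N\sqrt k}{N+bk},\qquad\lambda_b=1+\frac7{\sqrt b}.$$

*Then*

$$e_b\le\mathcal B^{\rm Prim}(\mathcal Q^{\rm PF},b)\le\lambda_be_b,\qquad\frac{LP^2}{4b+2}\le\mathcal B^{\rm Obj}(\mathcal Q^{\rm PF},b)\le\lambda_b^2\frac{LP^2}{4b}.$$

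*One scheme attains both upper bounds for all $b$.*

*Proof:* The lower bounds are proved in Appendix B-B. The upper bounds are Lemma 4. ∎

For $b\ge N$ the maximum is at $k=1$, so $e_b=NP/(\mu(N+b))$. With the other parameters fixed, this gives

$$\mathcal E^{\rm Prim}(\mathcal Q^{\rm PF},\epsilon)=(1+o(1))\frac{NP}{\mu\epsilon}\qquad(\epsilon\to0),$$

in place of the bound $O(1/\epsilon^2)$ in [1, Theorem 4]. For $b\le N$, $e_b$ lies between $A/(3\sqrt b)$ and $A/(2\sqrt b)$. The rate $1/\sqrt b$ is thus a transient for one resource. With a second resource it persists.

**Theorem 3 (Several Resources).** *There is an absolute constant $\kappa_2$ such that, for $d\ge2$, $N\ge2$ and $0<\bar\epsilon<1/24$,*

$$\frac1{576\,\bar\epsilon^2}\le\mathcal E^{\rm Prim}(\mathcal Q^{\rm PF},\epsilon)\le\frac{\kappa_2d^3}{\bar\epsilon^2}.$$

*For $d,N\ge2$ and $b\ge\kappa_2d^3$,*

$$\frac A{24\sqrt b}\le\mathcal B^{\rm Prim}(\mathcal Q^{\rm PF},b)\le A\sqrt{\frac{\kappa_2d^3}b}.$$

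*Proof:* The lower bounds are proved in Appendix B-C. The upper bounds follow from Lemma 5. ∎

### C. Lower Bounds for PF Schemes

Both lower bounds use a limit on how fast a PF scheme can reduce a price. The argument adapts the one in [1, Lemma 3]. It counts iterations, so it holds however many bits each iteration carries.

**Lemma 3.** *Let $r\in[0,P]$. Consider a problem in $\mathcal R^d_{\mu,N,P}$ such that, for all $i$, $m_{i1}=0$ and $x_{i1}(p)=0$ whenever $p_1\ge r$. If $P-bC_1/L\ge r$, then every PF scheme satisfies*

$$p_1(t)\ge P-tC_1/L\qquad(0\le t\le b).$$

*Proof:* See Appendix B-A. ∎

### D. Upper Bounds for PF Schemes

For one resource, we reduce the step slowly enough that it stays close to the largest safe step.

**Lemma 4.** *Let $d=1$, and start with $p=P$ and $j=0$. If $D'(p)\ge LP/(j+1)^2$, send $1$ and replace $p$ by $\max\{p-P/(j+1)^2,0\}$. Otherwise send $0$ and increase $j$ by one. This scheme is PF and satisfies the upper bounds of Theorem 2.*

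*Proof:* See Appendix B-D. ∎

For several resources, we run projected gradient steps with a shrinking safety margin. The steps must be sent precisely, but consecutive steps differ little. Sending their differences avoids a logarithmic loss.

**Lemma 5.** *For $d\ge1$ and $0<\bar\epsilon\le1$, some PF scheme reaches and then holds a price with $\|x(p)-x^\star\|\le\epsilon$ within $\kappa_2d^3/\bar\epsilon^2$ bits.*

*Proof:* See Appendix B-E. ∎

## V. CONCLUSIONS

For deterministic schemes and $\bar\epsilon\le(5d)^{-16}$, allocating $d$ resources takes $\Theta(d^2\log(1/\bar\epsilon))$ broadcast bits, even with exact measurements. Under primal feasibility, with $d$ and $N$ fixed, the optimal allocation error is of order $1/b$ for one resource and of order $1/\sqrt b$ when $d,N\ge2$. We leave open the leading constant in Theorem 1, its analogue at coarser accuracy, the dependence on $d$ in Theorem 3, and the effect of shared randomness.

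## APPENDIX A: IMPORTANT LEMMAS

The first two lemmas collect standard facts; compare [19], [20].

**Lemma 6.** *For every problem in $\mathcal R^d_{\mu,N,P}$ the following hold.*

*a) Each $x_i(\cdot)$ is $1/\mu$-Lipschitz. The function $D$ is convex, with $L$-Lipschitz gradient $C-\sum_ix_i(p)$.*

*b) If $\partial_jU_i\le p_j$ on $[m_i,M_i]$, then $x_{ij}(p)=m_{ij}$. Consequently $x(p)=x(\min\{p,P\mathbf 1\})$.*

*c) Some $p^\star\in\mathcal P$ minimizes $D$ over $p\ge0$, and (2) holds.*

*Proof:* a) Adding the optimality conditions at $p$ and $p'$ gives

$$\mu\|x_i(p)-x_i(p')\|^2\le(p'-p)^\top(x_i(p)-x_i(p')).$$

The function $D$ is a maximum of affine functions with a unique maximizer, which gives convexity and the gradient formula.

b) If $x_{ij}(p)>m_{ij}$, optimality gives $\partial_jU_i(x_i(p))\ge p_j$. Lowering this coordinate strictly increases $\partial_jU_i$, a contradiction. On the face where all coordinates with $p_j\ge P$ are at their lower bounds, the objectives for $p$ and $\min\{p,P\mathbf 1\}$ differ by a constant.

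c) Let $p^\star$ minimize $D$ over $\mathcal P$. By b), $\partial_jD(p^\star)\ge0$ when $p_j^\star=P$. With the optimality conditions on $\mathcal P$, this gives $\nabla D(p^\star)\ge0$ and $p^{\star\top}\nabla D(p^\star)=0$. Hence $x(p^\star)=x^\star$ and $D^\star=D(p^\star)=\sum_iU_i(x_i^\star)$. Strong concavity of the Lagrangian gives

$$D(p)\ge\sum_iU_i(x_i^\star)+p^\top\Big(C-\sum_ix_i^\star\Big)+\tfrac\mu2\|x(p)-x^\star\|^2,$$

which implies (2). ∎

**Lemma 7.** *Let $\phi$ be convex on $\mathbb R^d$ with $1$-Lipschitz gradient, and let $\mathcal V$ be closed and convex. Put $Tp=\Pi_{\mathcal V}(p-\nabla\phi(p))$ and $G(p)=p-Tp$. For $p,p'\in\mathcal V$,*

$$\phi(Tp)\le\phi(p')+G(p)^\top(p-p')-\tfrac12\|G(p)\|^2, \tag{7}$$

$$(G(p)-G(p'))^\top(p-p')\ge\tfrac34\|G(p)-G(p')\|^2. \tag{8}$$

*Proof:* Smoothness and convexity give $\phi(Tp)\le\phi(p')+\nabla\phi(p)^\top(Tp-p')+\frac12\|G(p)\|^2$. The projection inequality gives $\nabla\phi(p)^\top(Tp-p')\le G(p)^\top(Tp-p')$. Together they prove (7).

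Both $I-\nabla\phi$ and $\Pi_{\mathcal V}$ are firmly nonexpansive. Adding their two defining inequalities gives $\|Tp-Tp'\|^2\le\|p-p'\|^2-\frac12\|G(p)-G(p')\|^2$. Expanding the left side proves (8). ∎

**Lemma 8.** *In Example 1, let $z^\star$ minimize $f$ on $\mathcal C$. Then $R_f\in\mathcal R^d_{1,N,4}$, its solution is $x_i^\star=\mathbf 1$, and its only dual optimizer is $z^\star+2\cdot\mathbf 1$. Inequality (3) holds. Two admissible functions that agree on $B_p$ give the same $x(p)$.*

*Proof:* Put $\xi=x-\mathbf 1$, and let $z(\xi)$ be the unique minimizer in the definition of $U_i$. The function $U_i$ is $1$-concave and differentiable, with

$$\nabla U_i(x)=z(\xi)+2\cdot\mathbf 1-\xi\le4\cdot\mathbf 1$$

on its box. At the price $z^\star+2\cdot\mathbf 1$ every user consumes $\mathbf 1$, and capacity is met exactly. This allocation is therefore optimal. By (2), every dual optimizer induces this interior allocation, and so equals $\nabla U_i(\mathbf 1)$.

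Let $\pi=p-2\cdot\mathbf 1$. The response is $\mathbf 1+\xi$ if and only if there are $z\in\mathcal C$ and $g\in\partial f(z)$ with

$$\xi=\Pi_{\mathcal C}(z-\pi),\qquad-(g+\xi)\text{ in the normal cone of }\mathcal C\text{ at }z. \tag{9}$$

Suppose $z_j>\hat p_j$. Then $z_j>-1$, so $\xi_j\le-g_j$. Also $\hat p_j<1$, so $\pi_j\le\hat p_j$ and $\xi_j\ge\min\{1,z_j-\hat p_j\}$. Since $|g_j|<1$, we obtain $z_j-\hat p_j\le|g_j|$. The case $z_j<\hat p_j$ is symmetric.

Thus $\|z-\hat p\|\le\delta$, and $z\in B_p$. The same $\xi,z,g$ then satisfy (9) for any admissible function that agrees with $f$ on $B_p$. Finally, minimality of $z=z(\xi)$ gives

$$f(z)-f(z^\star)\le\xi^\top(z^\star-z)\le2\sqrt d\,\|\xi\|,$$

which proves (3). ∎

**Lemma 9.** *Let $K$ be a polytope with nonempty interior, and let $S\succ0$. The maximum defining $\Phi(K,S)$ is attained at a unique $(c,Q)$, and (4) holds.*

*Proof:* The inscribed ellipsoids form a bounded family, and $F_S\to-\infty$ as they degenerate. A maximizer therefore exists. Uniqueness will follow from (4).

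An affine change of coordinates, with $S$ transformed like $Q$, changes $F_S$ by a constant. Assume accordingly that $c=0$ and $Q=I$. Write $Q'=X^2$ with $X\succ0$, and put $H=X-I$ and $W=(I+S)^{-1}$, so that $0\prec W\prec I$.

Write $K=\{z:u_i^\top z\le\beta_i\text{ for all }i\}$ with unit vectors $u_i$. The ellipsoid $E(c',X^2)$ lies in $K$ exactly when $u_i^\top c'+\|Xu_i\|\le\beta_i$ for all $i$. These constraints are convex, and they hold strictly at $(0,I/2)$. The gradient of $X\mapsto F_S(X^2)$ at $I$ is $6I+2W$. The KKT conditions therefore give weights $w_i\ge0$, supported on indices with $\beta_i=1$, such that

$$\sum_iw_iu_i=0,\qquad\sum_iw_iu_iu_i^\top=3I+W. \tag{10}$$

For these indices let $s_i=1-u_i^\top c'-\|Xu_i\|\ge0$. Since $\|Xu_i\|\ge u_i^\top Xu_i$,

$$\Lambda:=\sum_iw_is_i\le-\operatorname{tr}((3I+W)H). \tag{11}$$

Let $\psi(\lambda)=\lambda-1-\log\lambda$, and let $\Psi$ be the sum of $\psi$ over the eigenvalues of $X$. We use the elementary bound

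$$\psi(\lambda)\ge\frac{(\lambda-1)^2}{2(1+|\lambda-1|)}. \tag{12}$$

Let $Y$ be obtained from $X$ by capping its eigenvalues at $2$. Integrating along the segment from $Y^2$ to $X^2$, and using $(S+M)^{-1}\preceq M^{-1}$, gives

$$\log\det(S+X^2)-\log\det(S+Y^2)\le\log\det X^2-\log\det Y^2.$$

Concavity of $\log\det$ gives

$$\log\det(S+Y^2)-\log\det(S+I)\le\operatorname{tr}(W(Y^2-I))\le2\operatorname{tr}(WH)+\|Y-I\|_F^2.$$

Add these two inequalities. Apart from the term $2\operatorname{tr}(WH)$, an eigenvalue $\lambda\le2$ of $X$ contributes $(\lambda-1)^2$, and an eigenvalue $\lambda>2$ contributes $1+2\log(\lambda/2)$. Each contribution is at most $4\psi(\lambda)$. This follows from (12) for $\lambda\le2$, and then by comparing derivatives for $\lambda>2$. Since $\log\det X=\operatorname{tr}H-\Psi$, (11) yields

$$-\Delta\le2\operatorname{tr}((3I+W)H)-2\Psi\le-2\Lambda-2\Psi.$$

Thus $\Lambda\le\Delta/2$ and $\Psi\le\Delta/2$. By (12), $\|H\|_F^2\le\Delta(1+\|H\|_F)$, so $\|H\|_F\le\omega$. This proves the matrix inequalities in (4).

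For the center, put $\Sigma=(\sum_iw_i(u_i^\top c')^2)^{1/2}\ge\sqrt3\|c'\|$. We have $|u_i^\top c'|\le s_i+\|Hu_i\|$. By (10) and Cauchy–Schwarz,

$$\Sigma^2\le\Lambda\|c'\|+2\|H\|_F\Sigma.$$

Hence $\|c'\|\le\Lambda/3+2\|H\|_F/\sqrt3\le2\omega$. ∎

## APPENDIX B: PROOFS FOR SECTION IV

### A. Proof of Lemma 3

For $\rho\in[r,P]$, form a problem $R_\rho$ by changing each $M_{i1}$ to $C_1+1$ and each utility to

$$U_i(0,x_2,\dots,x_d)+\rho x_1-\tfrac\mu2x_1^2.$$

This problem belongs to the class. Its responses equal those of the given problem when $p_1\ge\rho$. Its demand for resource $1$ exceeds $C_1$ when $p_1<\rho-C_1/L$.

The initial price is the same for all problems. Feasibility for $R_P$, with $C_1$ replaced by $0$, forces $p_1(0)=P$. Suppose that the claim holds through time $t<b$, and take $\rho=P-tC_1/L\ge r$. The scheme has seen the same gradients on the given problem as on $R_\rho$, so it chooses the same next price. Feasibility for $R_\rho$ gives $p_1(t+1)\ge\rho-C_1/L$. ∎

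### B. Proof of the Lower Bounds in Theorem 2

Take boxes $[0,P/\mu]$ and $C=kr/\mu$, where $1\le k\le N$ and $0<r\le P$. Give $k$ users the utility $rx-\frac\mu2x^2$, and give the others $-\frac\mu2x^2$. The price $0$ is optimal, and at that price the first $k$ users each consume $r/\mu$. At prices $p\ge r$ nobody consumes anything.

For $r=PN/(N+bk)$ we have $P-bC/L=r$. By Lemma 3, the error through time $b$ is $\sqrt k\,r/\mu$. Maximizing over $k$ gives $e_b$.

For the objective, take $k=N$ and $r=P/(2b+1)$. Then $D'(p)=L\min\{p,r\}$, so $D$ is the Huber function that is extremal for gradient descent in [18]. Lemma 3 gives $p(t)\ge(b+1)r$ for $t\le b$. Therefore

$$D(p(t))-D^\star=Lr\big(p(t)-r/2\big)\ge\frac{LP^2}{4b+2}.\qquad∎$$

### C. Proof of the Lower Bounds in Theorem 3

Normalize $\mu=P=1$. Let $b\ge1$, $a=1/\sqrt{6b}$ and $\sigma_i=(-1)^i$. Take the boxes $[0,a^2]\times[0,2a]\times[0,1]^{d-2}$ and $C=\sum_iM_i$. With $u=x_2-a$, let

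$$U_i(x)=\frac{x_1}4-\frac12\Big(x_1^2+u^2+\sum_{j\ge3}x_j^2\Big)-\frac12\Big(u-\frac{\sigma_ix_1}{4a}\Big)^2.$$

This function is $1$-concave. On the box, $\partial_1U_i\le1/2$, $\partial_2U_i\le9a/4<1$, and the other partial derivatives are nonpositive. The problem is therefore in the class.

At the point $(a^2,\,a+\sigma_ia/8,\,0,\dots,0)$, the first partial derivative is $7/32-a^2>0$ and the others vanish. This point maximizes $U_i$ on its box, so it is $x_i^\star$.

By Lemma 6-b), nobody consumes resource $1$ when $p_1\ge1/2$. Since $C_1/L=a^2$, Lemma 3 gives $p_1(t)\ge5/6$ for $t\le b$. On the face $x_1=0$ all the utilities coincide, so all users consume the same amount of resource $2$.

Each pair of users with opposite signs thus contributes at least $2(a/8)^2$ to the squared error. There are $\lfloor N/2\rfloor\ge N/3$ disjoint such pairs. For every $t\le b$,

$$\|x(p(t))-x^\star\|^2\ge\frac{Na^2}{96}=\frac N{576\,b}.$$

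Both lower bounds follow. ∎

### D. Proof of Lemma 4

We have $D'(P)\ge0$, and each move lowers the price by at most $D'(p)/L$. Hence $D'$ stays nonnegative, and the scheme is PF.

Let $r=p(b)$, and let $j$ be the number of zeros sent. If $r=0$, feasibility implies optimality. Suppose that $r>0$. All $b-j$ moves had length at least $P/(j+1)^2$, so

$$0<r\le P-\frac{(b-j)P}{(j+1)^2}.$$

It follows that $b\le j(j+3)\le4j^2$, and in particular $j\ge1$. The last zero, together with monotonicity of $D'$, gives $u:=D'(r)/L\le P/j^2$. Therefore

$$\frac{r+bu}P\le1+\frac j{(j+1)^2}+\frac{b(2j+1)}{j^2(j+1)^2}\le1+\frac{3j^2+7j+3}{j(j+1)^2}\le1+\frac{13}{4j}\le\lambda_b. \tag{13}$$

Since $D'(r)\ge0$, there is a dual optimizer $p^\star\le r$. Convexity and (13) give

$$D(r)-D^\star\le Lur\le\frac{L(r+bu)^2}{4b}\le\lambda_b^2\frac{LP^2}{4b}.$$

The responses are nonincreasing and $1/\mu$-Lipschitz. The entries of $\xi=x^\star-x(r)$ thus lie in $[0,r/\mu]$, and their sum is at most $Lu$. Sort them in decreasing order, and write $\xi=\sum_ka_k\mathbf 1_k$, where $a_k\ge0$ and $\mathbf 1_k$ indicates the first $k$ coordinates. By (13),

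$$\sum_ka_k\Big(1+\frac{bk}N\Big)=\|\xi\|_\infty+\frac bN\|\xi\|_1\le\frac{\lambda_bP}\mu.$$

Hence $\|\xi\|\le\sum_ka_k\sqrt k\le\lambda_be_b$. ∎

### E. Proof of Lemma 5

**Step 1: A test for feasibility.** While holding the feasible price $P\mathbf 1$, the supplier uses $d$ bits to send the set

$$J=\{j:\partial_jD(P\mathbf 1)>LP\sqrt d\}.$$

By Lemma 6, a resource $j\in J$ has positive slack at every nonnegative price, so $p_j^\star=0$. Let $\mathcal V$ be the box with $p_j=0$ for $j\in J$ and $0\le p_j\le2P$ otherwise. It contains $p^\star$ and has diameter at most $2P\sqrt d$. The scheme maintains $p\in\mathcal V$ and posts $\min\{p,P\mathbf 1\}$, which induces the same consumption.

For a margin $\tau>0$, put $\rho=\min\{\tau,P\}$ and

$$\phi_\tau(p)=D(p)/L-\tau\mathbf 1^\top p.$$

Let $T$ and $G$ be the maps of Lemma 7 for $\phi_\tau$ and $\mathcal V$.

We claim that $\|G(p)\|\le\rho$ implies feasibility. Take $j\notin J$. If $(Tp)_j=2P$, then $p_j\ge P$, and Lemma 6-b) gives $\partial_jD(p)\ge0$. Otherwise $(Tp)_j\ge p_j-\partial_jD(p)/L+\tau$, so $\partial_jD(p)/L\ge\tau+G_j(p)\ge0$.

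**Step 2: One phase.** A phase has a fixed margin, and starts at a point $p_0$ with $\|G(p_0)\|\le\rho/2$. In this step and the next, subscripts count the moves of the phase. Put

$$n=\lceil256P\sqrt d/\rho\rceil,\qquad\eta=\frac\rho{32\sqrt n},\qquad G_s=G(p_s).$$

While $\|G_s\|>\rho/8$, round $G_s$ to a nearest point $\hat G_s$ of $\frac\eta{\sqrt d}\mathbb Z^d$, and set $p_{s+1}=\Pi_{\mathcal V}(p_s-\hat G_s)$. Then $\|p_{s+1}-Tp_s\|\le\eta$.

By (7), $\phi_\tau(Tp_0)-\min_{\mathcal V}\phi_\tau\le\rho P\sqrt d$. If $s\ge1$ and $\|G_s\|>\rho/8$, then (7) with $p'=Tp_{s-1}$ gives

$$\phi_\tau(Tp_s)-\phi_\tau(Tp_{s-1})\le\eta\|G_s\|-\tfrac12\|G_s\|^2<-\rho^2/256.$$

The phase therefore ends within $n$ moves.

Let $\Delta_s=G_{s+1}-G_s$. By (8), $\Delta_s^\top G_s\le\eta\|\Delta_s\|-\frac34\|\Delta_s\|^2$. Consequently

$$\|G_{s+1}\|^2\le\|G_s\|^2-\tfrac14\|\Delta_s\|^2+4\eta^2.$$

Summing shows that, throughout the phase,

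$$\|G_s\|^2+\tfrac14\sum_{l<s}\|\Delta_l\|^2\le\rho^2/4+4n\eta^2\le\rho^2. \tag{14}$$

By Step 1, every price in the phase is feasible.

**Step 3: The cost of a phase.** The supplier sends the integer coordinates of $(\sqrt d/\eta)(\hat G_s-\hat G_{s-1})$ in signed unary, with $\hat G_{-1}=0$. A flag before each message says whether the phase has ended. The current price is held during transmission.

By (14) and Cauchy–Schwarz, $\sum_s\|\Delta_s\|\le2\rho\sqrt n=64n\eta$. The number of bits in the phase is thus

$$O\Big(dn+\frac d\eta\Big(\|G_0\|+\sum_s\|\Delta_s\|\Big)\Big)=O(dn)=O(d^{3/2}P/\rho).$$

**Step 4: Reducing the margin.** Start with $\tau=P\sqrt d$ at the largest point of $\mathcal V$. There $G=0$, by Lemma 6-b) and the definition of $J$. After each phase, reduce $\tau$ by $\rho/(8\sqrt d)$. This changes $G(p)$ by at most $\rho/8$, leaving it with norm at most $\rho/4$. The new value of $\rho$ is at least $7\rho/8$, so the next phase can start. Stop after the first phase with $\tau\le P\bar\epsilon^2/(32d)$.

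There are at most $8d$ phases with $\tau>P$. After these, the margins decrease geometrically with ratio $1-1/(8\sqrt d)$, and the last is at least $\frac78P\bar\epsilon^2/(32d)$. Summing the costs from Step 3 gives $O(d^{5/2}+d^3/\bar\epsilon^2)$ bits.

At the final point, (7) with $p'=p^\star$ gives

$$D(Tp)-D^\star\le L\big(2\tau Pd+2\tau P\sqrt d\big)\le4L\tau Pd.$$

By (2) and Lemma 6-a),

$$\|x(p)-x^\star\|\le\frac{\sqrt N}\mu\Big(\tau+\sqrt{8\tau Pd}\Big)\le\epsilon.\qquad∎$$
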